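# A Lower Bound for Slope and Length Pruning in Budgeted MDPs, and a Rule That Beats It

Claude

*Autonomous unpublished manuscript*

## Abstract

Boutilier and Lu solve budgeted MDPs by dynamic programming, prune the value functions by slope and length, and ask how the pruning thresholds should be scheduled. We study the worst-case form of this question for any fixed number $m$ of resources. Scale the problem so that expected spends and marginal values are at most 1. Let $\varepsilon$ be a small target error and $\bar H$ the effective horizon.

Our first result is a lower bound for all pruning rules that are unaffected by adding a linear function to the value function, a class that includes slope and length pruning. There is a budgeted MDP on which every schedule of such rules (one rule per stage, shared by all states) must keep $\Omega((\bar H/\varepsilon)^{m/2})$ points in some value function. This is tight for the class. Our second result is a rule, anchored to fixed resource prices, that keeps $O(\varepsilon^{-m/2})$ points and has error at most $\varepsilon$ after any number of backups. In the worst case, that many points are needed even for one backup.

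## 1 INTRODUCTION

A *budgeted Markov decision process (BMDP)* is solved for all budgets at once, so that a planner can later divide a shared budget among many users [6]. Its finite-horizon value functions (VFs) are piecewise linear and concave in the budget. Dynamic programming (DP) computes them exactly, but the number of breakpoints can grow quickly. Boutilier and Lu [6] therefore delete breakpoints where adjacent segments are short or nearly parallel. They obtain good results by pruning early and solving the last stages exactly, and they leave the choice of thresholds and schedules open.

With one resource, a single suitably scaled VF can be approximated to within $\varepsilon$ by $O(1/\sqrt\varepsilon)$ points. Over $H$ undiscounted stages, the usual analysis adds up the errors. It allows each stage an error of $\varepsilon/H$, and so keeps $O(\sqrt{H/\varepsilon})$ points. We ask whether a better schedule, or a better rule, removes the dependence on $H$.

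Throughout, the number $m$ of resources is fixed, and expected spends and marginal values are scaled to be at most 1. For discount factor $\gamma$, the *effective horizon* is $\bar H=\min\{H,1/(1-\gamma)\}$.

Our first contribution shows that scheduling cannot remove this dependence. Slope and length pruning are *tilt-invariant*: their decisions do not change when a linear function is added to the VF. For all $H\ge2$, $\gamma\ge1/2$ and small $\varepsilon$, we construct one BMDP on which every schedule of tilt-invariant rules needs $\Omega((\bar H/\varepsilon)^{m/2})$ points to reach final error $\varepsilon$ (Theorem 3). The rule may change at every stage and may be tuned to the BMDP, provided all states of a stage use the same rule. A constant schedule attains the bound.

Our second contribution shows that a different kind of rule does remove it. We fix a hierarchy of resource prices, shared by all states and stages, and let error pass only from coarse levels to finer ones. This keeps $O(\varepsilon^{-m/2})$ points with error at most $\varepsilon$ at every stage (Theorems 7 and 10). Every retained point is the exact spend and value of a policy, so no budget constraint is relaxed.

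| Rules | Worst-case points per VF | One resource |
|---|---|---|
| Tilt-invariant, best schedule | $\Theta((\bar H/\varepsilon)^{m/2})$ | $\Theta(\sqrt{\bar H/\varepsilon})$ |
| Unrestricted | $\Theta(\varepsilon^{-m/2})$ | at most $3.42/\sqrt\varepsilon+3$ |

## 2 PRUNED DYNAMIC PROGRAMMING

We use the model of [6], with vector costs. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $m$. We write $|\cdot|$ for the Euclidean norm, $\mathbf e_k$ for the unit vectors, and $\mathbf 1$ for their sum.

### 2.1 POINTS, PRICES AND SCHEDULES

A BMDP has finitely many states $i$ and actions $a$, transition probabilities $p^a_{ij}$, rewards $r_i^a$, terminal utilities $U(i)$, costs $c_i^a\in\mathbb R^m_+$, and a discount factor $\gamma\in(0,1]$. Each state has an action of zero cost. We fix a horizon $H$ and a set of initial states, and consider the state-stage pairs reachable from them.

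A *point* $(b,v)$ records an expected spend and an expected value. The *backup* at $i$ of finite point sets $Z_j$ is

$$\bigcup_a\Big\{(c_i^a,r_i^a)+\gamma\sum_j p^a_{ij}\zeta_j\;:\;\zeta_j\in Z_j\Big\}.$$

Repeated backups from $Z_i^0=\{(0,U(i))\}$ give the *exact sets* $Z_i^t$. A set $Z$ containing a zero-budget point has a VF and a *profit function*:

$$V_Z(b)=\max\{v:(b',v)\in\operatorname{conv}Z,\ b'\le b\},\qquad f_Z(\lambda)=\max_{(b,v)\in Z}(v-\lambda\cdot b).$$

The optimal VF over stochastic policies is $V^t(i,\cdot)=V_{Z_i^t}$. We call $\lambda\in\mathbb R^m$ a *price*, and a maximizer in $f_Z(\lambda)$ a *best point* at $\lambda$. A point is *useful* if it is the unique best point at some positive price. For $m=1$, the useful points are the breakpoints of the VF.

By LP duality, for $b\ge0$ and $\lambda\ge0$,

$$V_Z(b)=\min_{\lambda'\ge0}\,[f_Z(\lambda')+\lambda'\cdot b],\qquad f_Z(\lambda)=\max_{b'\ge0}\,[V_Z(b')-\lambda\cdot b'].\tag{1}$$

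Hence, for two such sets $\tilde Z\subseteq Z$,

$$\sup_{b\ge0}\,(V_Z-V_{\tilde Z})(b)=\sup_{\lambda\ge0}\,(f_Z-f_{\tilde Z})(\lambda).\tag{2}$$

A *pruning rule* maps each such set to a subset that still contains a zero-budget point. A *schedule* specifies one rule for each stage. Pruning after every backup gives sets $\tilde Z_i^t\subseteq Z_i^t$. The *error* at $(i,t)$ is the quantity (2) for these two sets. The *size* at stage $t$ is $s_t=\max_i|\tilde Z_i^t|$.

**Definition 1.** A BMDP is *normalized* if, at every reachable $(i,t)$:

- (N1) all points of $Z_i^t$ have $b\in[0,1]^m$;
- (N2) $V^t(i,b+s\mathbf e_k)\le V^t(i,b)+s$ for all $b\ge0$, $s\ge0$ and $k$.

This is a choice of units. If spends are at most $B$ and marginal values (bang-per-buck ratios) are at most $L$, divide costs by $B$ and values by $LB$. Our bounds then apply with $\varepsilon/(LB)$ in place of $\varepsilon$.

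For $I\subseteq\{1,\dots,m\}$, let $f^I_Z$ be the profit function, on $\mathbb R^I$, of the points of $Z$ that spend only resources in $I$. The *loss* of $\tilde Z\subseteq Z$ at $(I,\lambda)$ is $f_Z^I(\lambda)-f_{\tilde Z}^I(\lambda)$. We always measure loss against the exact set.

**Lemma 1.** *(a) If the pruned sets of all successors have loss at most $E$ at $(I,\lambda)$, then their backup has loss at most $\gamma E$ there.*

*(b) In a normalized BMDP, a set with loss at most $\varepsilon$ for all $I$ and all $\lambda\in[0,1]^I$ has error at most $\varepsilon$.*

*Proof.* (a) Costs are nonnegative. So $f^I$ of the backup is the maximum of $r_i^a-\lambda\cdot c_i^a+\gamma\sum_jp^a_{ij}f^I_{Z_j}(\lambda)$ over the actions that spend only resources in $I$.

(b) Given $\lambda\ge0$, let $I=\{k:\lambda_k\le1\}$. By (N2), the maximum in (1) is attained at a budget supported on $I$. Thus $f_Z(\lambda)=f_Z^I(\lambda_I)\le f^I_{\tilde Z}(\lambda_I)+\varepsilon\le f_{\tilde Z}(\lambda)+\varepsilon$. Now apply (2). ∎

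### 2.2 RELATED WORK

**Budgeted and Multi-Objective MDPs.** The backup above also underlies convex hull value iteration [5]. Carrara et al. [8] extend BMDPs to continuous states and unknown dynamics. Dividing the tolerance among the stages is standard in approximation schemes for convex DPs [11]. A simple alternative keeps a best point at every price of a fixed grid. By Lemma 1 its error does not accumulate, but the grid has order $\varepsilon^{-m}$ prices. We know of no earlier bound for all states and stages better than $O(\min\{(\bar H/\varepsilon)^{m/2},\varepsilon^{-m}\})$, and of no lower bound for schedules.

**Approximate Convex Hulls.** The rate $\varepsilon^{-m/2}$ for one convex body is classical [7, 10], and is attained by $\varepsilon$-kernels [2, 9]. Rote [17] analyzes adaptive bisection for one convex function. Arya et al. [4] approximate a single Minkowski sum. For repeated *unions*, kernels in a common reference frame can be merged without growth of error [1]. Hershberger and Suri [13] maintain a planar hull under insertions, using dyadic directions and depth-dependent tolerances. Sec. 4.1 adapts their idea to backups, which alternate unions with Minkowski sums.

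**Techniques.** The convexity test of Sec. 4.2 resembles Parr's bound for policy caches [15]. Its analysis borrows two ideas from Arya et al. [3]: counting small caps through their large polars, and using layers of thickness $\varepsilon/j^2$. The count in Sec. 3.3 is a discrete form of the sliding-paraboloid argument from the theory of elliptic and parabolic equations [18, 20].

## 3 TILT-INVARIANT PRUNING

### 3.1 THE CLASS OF RULES

**Definition 2.** A *tilt* is a map $\tau(b,v)=(b,\ v+\alpha\cdot b+\kappa)$, with $\alpha\in\mathbb R^m$ and $\kappa\in\mathbb R$. A rule $R$ is *tilt-invariant* if $R(\tau Z)=\tau R(Z)$ whenever $\tau$ maps the useful points of $Z$ onto those of $\tau Z$.

For $m=1$, a tilt preserves all budgets and all differences of slopes. So the slope, length and product tests of [6], applied to the useful points, are tilt-invariant for any thresholds. So is the rule that keeps both end points and chooses the most accurate subset of a given size, with ties broken by budget.

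We first record what the usual analysis gives.

**Proposition 2.** *For $0<\varepsilon<1$, there is a tilt-invariant rule that, used at every stage of a normalized BMDP, has size $O((\bar H/\varepsilon)^{m/2})$ and error at most $\varepsilon$.*

*Proof.* A $\delta$-kernel of a finite set is a nonempty subset that has at least $1-\delta$ times its width in every direction. Every finite set in $\mathbb R^{m+1}$ has one of size $O(\delta^{-m/2})$ [2, 9]. For each $I$, keep a smallest $\delta$-kernel of the useful points supported on $I$, breaking ties by budgets. Tilts are invertible affine maps that fix budgets, so this rule is tilt-invariant.

At generic positive $\lambda\in\mathbb R^I$, the best point supported on $I$ is unique. It is useful, as one sees by making the other prices large. By continuity, useful points attain $f^I$ on all of $[0,1]^I$.

The case $I=\emptyset$ keeps the zero-budget value $v_0$ exact. All useful values lie in $[v_0,v_0+m]$, by (N1) and (N2). So the profits of useful points at a price in $[0,1]^I$ span at most $2m$, and each pruning loses at most $2m\delta$. Take $\delta=\varepsilon/(2m\bar H)$ and apply Lemma 1. ∎

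No schedule improves on this order.

**Theorem 3.** *For each $m$ there is $\varepsilon_m>0$ with the following property. Let $H\ge2$, $\gamma\in[1/2,1]$ and $0<\varepsilon\le\varepsilon_m$. There is a normalized BMDP with $m$ resources and out-degree at most $2m+1$ on which every schedule of tilt-invariant rules with error at most $\varepsilon$ at the initial states satisfies*

$$\max_t s_t=\Omega\big((\bar H/\varepsilon)^{m/2}\big)\qquad\text{and}\qquad\sum_t s_t=\Omega\big(\bar H\,(\bar H/\varepsilon)^{m/2}\big).$$

Only the final error is constrained, so the theorem covers schedules that end with exact backups.

In the hard BMDP, the return on spending follows a random walk. Neighboring states have VFs that are tilts of one another, so the rule leaves gaps in them at different prices. Averaging creates new breakpoints inside those gaps, and the next pruning has to remove them at a further loss.

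### 3.2 A HARD BMDP

Set

$$T=\min\Big\{H-1,\Big\lfloor\frac1{2(1-\gamma)}\Big\rfloor\Big\},\qquad\beta=\frac1{128m(2m+1)},\qquad n=\Big\lfloor\sqrt{\frac{\beta T}{32\varepsilon}}\Big\rfloor,$$

with $T=H-1$ if $\gamma=1$. Then $T\ge\max\{1,\bar H/4\}$ and $\gamma^T\ge1/2$. For small enough $\varepsilon_m$, we have $n=\Omega(\sqrt{T/\varepsilon})$ and

$$\beta n^2>8(m+1)T.\tag{3}$$

Let $\xi$ be uniform on $\Xi=\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_m\}$, and let $\sigma=\mathbb E|\xi|^2<1$. Let $W=\{-n,\dots,n\}^m$ and $\partial W=\{w\in W:|w|_\infty=n\}$.

**Pieces and Scripts.** A *piece* is an affine function $\ell(x)=w\cdot x+\kappa$ with $w\in[-n,n]^m$. For a set $P$ of pieces, $\max P$ is its upper envelope, and $P^z=\{\ell(\cdot-z):\ell\in P\}$. Put

$$\ell_w(x)=\tfrac12\big(|x|^2-|x-w|^2\big),\qquad C_0=\{\ell_w:w\in W\},\qquad F_t=\{\ell_w+mt:w\in\partial W\}.$$

A *script* is a sequence of nonempty sets $K_t\subseteq C_t$, for $0\le t\le T$, where

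$$C_{t+1}=F_{t+1}\cup\big\{\mathbb E\,\ell^{(\xi)}(\cdot-\xi)\;:\;\ell^{(\xi)}\in K_t\text{ for each }\xi\in\Xi\big\}.\tag{4}$$

Here $C_t$ represents the candidates and $K_t$ those that are kept. There are finitely many scripts.

**Encoding.** In layer $t$, encode $\ell(x)=w\cdot x+\kappa$ by the point

$$[\ell]_t=\gamma^t\Big(b,\ \tfrac12\mathbf 1\cdot b+\frac{\kappa}{16n^2}\Big),\qquad b=\frac{n\mathbf 1-w}{2n}\in[0,1]^m.$$

At the price $\lambda(x)=\frac12\mathbf 1+\frac{x}{8n}$, its profit is

$$\frac{\gamma^t}{16n^2}\big(\ell(x)-n\mathbf 1\cdot x\big).\tag{5}$$

The encoding is injective and affine in $(w,\kappa)$. Translation by $z$ replaces $\kappa$ by $\kappa-w\cdot z$, so it acts on encoded points as a tilt.

**States and Actions.** The BMDP has one component for each script. A component has states $(t,z)$, with $0\le t\le T$, $z\in\mathbb Z^m$ and $|z|_\infty\le2n$. It also has an absorbing state with no cost, reward or utility. Its initial state is $(T,0)$, so layer $t$ is reached with $H-T+t\ge1$ stages to go.

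The *stop action* for a piece $\ell$ has cost and reward $[\ell]_t$ and leads to the absorbing state.

- If $t=0$ or $|z|_\infty=2n$, state $(t,z)$ has the stop actions for $C_t^z$.
- Otherwise it has the stop actions for $F_t^z$. It also has a *wait* action, with no cost or reward, that leads to $(t-1,z+\xi)$.

The piece with $w=n\mathbf 1$ supplies a zero-cost action at every $(t,z)$. The exact set at $(t,z)$ has the form $[(P_{t,z})^z]_t$ for some set $P_{t,z}$ of pieces.

**Lemma 4.** *This BMDP is normalized. For every tilt-invariant schedule, there is a script in whose component each reachable state $(t,z)$ retains exactly $[K_t^z]_t$.*

*Proof.* Let $\Phi(u)=\max_{w\in[-n,n]^m}\ell_w(u)$. Its gradient is 1-Lipschitz, so $\mathbb E\,\Phi(u-\xi)\le\Phi(u)+\frac12$. By induction, for $t\ge1$, both $C_t$ and $P_{t,z}$ consist of $F_t$ and further pieces bounded above by $\Phi+m(t-1)+\frac12$.

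Suppose $|u|_\infty\ge n$. Then the points of $W$ nearest to $u$ lie in $\partial W$, and

$$\max F_t(u)\ \ge\ \Phi(u)-\tfrac m8+mt\ >\ \Phi(u)+m(t-1)+\tfrac12.$$

So the maximal pieces at such a $u$ are the $\ell_w+mt$ with $w\in W$ nearest to $u$. This also holds for $t=0$.

Condition (N1) is clear. If $\lambda_k(x)\ge1$, then $u=x-z$ has $u_k\ge2n$. So every best point has $w_k=n$, that is, $b_k=0$. The exact profit function is therefore constant in $\lambda_k$ on $[1,\infty)$. The minimum in (1) can then be restricted to $[0,1]^m$, which gives (N2).

Call a piece of $C_t$ *essential* if it is the unique maximum somewhere in $\mathbb R^m$. It is then the unique maximum at some $u$ with $|u|_\infty\le n$. Indeed, for the pieces of $C_0$ and $F_t$ we take $u=w$, and the other pieces are never maximal outside this cube. Since $|u+z|_\infty\le3n$, the price $\lambda(u+z)$ is positive. Hence, for every $z$, the useful points of $[C_t^z]_t$ correspond exactly to the essential pieces of $C_t$. So Definition 2 applies to the tilt from $[C_t]_t$ to $[C_t^z]_t$.

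Now define a script inductively. Let $[K_t]_t$ be the output on $[C_t]_t$ of the rule for stage $H-T+t$. In its component, induction and (4) show that the backup at $(t,z)$ is $[C_t^z]_t$. By tilt-invariance, the retained set is $[K_t^z]_t$. ∎

Fix this script. Write $g_t=\max K_t$, and define the *deficit*

$$\Delta_t(u)=\tfrac12\big(|u|^2+\sigma t\big)-g_t(u).$$

**Lemma 5.** *If the error at $(T,0)$ is at most $\varepsilon$, then $\Delta_T\le\beta T$ on $W$.*

*Proof.* We claim that $\max P_{t,z}(u)\ge\frac12(|u|^2+\sigma t)$ whenever $u\in W$ and $|u+z|_\infty\le n$. If $t=0$ or $u\in\partial W$, use the piece $\ell_u+mt$. Otherwise $|z|_\infty<2n$, so the wait action is available. By induction it gives at least

$$\mathbb E\max P_{t-1,z+\xi}(u-\xi)\ \ge\ \tfrac12\,\mathbb E\big(|u-\xi|^2+\sigma(t-1)\big)=\tfrac12\big(|u|^2+\sigma t\big).$$

Take $t=T$ and $z=0$. By (2) and (5), $\Delta_T(u)\le16n^2\gamma^{-T}\varepsilon\le\beta T$. ∎

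### 3.3 COUNTING THE RETAINED POINTS

We touch each $g_t$ from above with a family of paraboloids. If the final deficit is small, then in at least half of the layers $g_t$ follows a given paraboloid closely near some point. One piece can do this for only a bounded number of the paraboloids.

**Lemma 6.** *If $\Delta_T\le\beta T$ on $W$, then*

$$\sum_{t<T}|K_t|\ \ge\ \frac T2\Big(\frac{n}{1+2/\beta}\Big)^m.$$

*Proof.* There are at least $n^m$ integer vectors $y$ with $|y|_\infty\le n/2$. Fix one, and set

$$\mu_t=\min_{u\in\mathbb R^m}\big[\Delta_t(u)+\beta|u-y|^2\big],\qquad\Psi_t(u)=\tfrac12\big(|u|^2+\sigma t\big)+\beta|u-y|^2-\mu_t.$$

Then $\Psi_t\ge g_t$ everywhere. Also $\mu_0\ge0$ and $\mu_T\le\beta T$.

*Step 1: close contact in half of the layers.* Suppose that $\mu_{t+1}\le2\beta T$, and let $u$ attain $\mu_{t+1}$. If $g_{t+1}(u)$ were attained by a piece $\ell_w+m(t+1)$ of $F_{t+1}$, then (3) would give

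$$\mu_{t+1}\ \ge\ \tfrac12|u-w|^2+\beta|u-y|^2-mT\ \ge\ \tfrac\beta2|w-y|^2-mT\ \ge\ \tfrac{\beta n^2}8-mT\ >\ T.$$

This is a contradiction. So (4) and the symmetry of $\xi$ give $g_{t+1}(u)\le\mathbb E\,g_t(u+\xi)$. Expanding the squares, we obtain

$$0\ \le\ \mathbb E\,(\Psi_t-g_t)(u+\xi)\ \le\ \mu_{t+1}-\mu_t+\beta\ =:\ a_t.\tag{6}$$

In particular $\mu_t\le\mu_{t+1}+\beta$. Downward induction from $\mu_T\le\beta T$ now shows that the supposition, and hence (6), holds for every $t<T$.

The $a_t$ are nonnegative and sum to at most $2\beta T$. So at least $T/2$ of them are at most $4\beta$. Call these pairs $(t,y)$ *good*. For a good pair, with $u$ as above, (6) gives

$$(\Psi_t-g_t)(p)\ \le\ 4\beta(2m+1)=\frac1{32m}\qquad\text{for all }p\in u+\Xi.\tag{7}$$

Say that $\ell\in K_t$ is *active* at $p$ if $\ell(p)=g_t(p)$. Charge the good pair to a piece that is active at $u$.

*Step 2: the charged piece is active only near $u$.* Let $\ell$ be active at some $p\in u+\Xi$. Then $\Psi_t-\ell$ is a nonnegative quadratic whose Hessian is $1+2\beta$ times the identity. By (7), its minimizer $q$ satisfies

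$$|q-p|\le\frac1{4\sqrt m},\qquad\nabla\ell=(1+2\beta)q-2\beta y.\tag{8}$$

Now let $\ell$ be the charged piece, with minimizer $q$, and suppose $r=|u'-u|_\infty>2$. Choose $\xi\in\Xi$ with $\xi\cdot(u'-u)=r$. Let $\ell'$ be active at $u+\xi$, with minimizer $q'$. We have $\ell'\ge\ell$ at $u+\xi$. Moreover $|q'-q-\xi|\le1/(2\sqrt m)$ and $|u'-u-\xi|\le r\sqrt m$. Therefore

$$(\ell'-\ell)(u')\ \ge\ (1+2\beta)(q'-q)\cdot(u'-u-\xi)\ \ge\ (1+2\beta)\big(r-1-\tfrac r2\big)\ >\ 0.$$

So $\ell$ is not active at $u'$.

*Step 3: each piece is charged a bounded number of times.* Suppose $(t,y)$ and $(t,\bar y)$ charge the same piece, with associated points $u,q$ and $\bar u,\bar q$. Step 2 gives $|u-\bar u|_\infty\le2$, so $|q-\bar q|_\infty\le5/2$. The two expressions (8) for the gradient of the piece give

$$2\beta\,|y-\bar y|_\infty=(1+2\beta)\,|q-\bar q|_\infty\le4.$$

So each piece of $K_t$ is charged at most $(1+2/\beta)^m$ times. There are at least $Tn^m/2$ good pairs, and the bound follows. ∎

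*Proof of Theorem 3.* By Lemmas 4–6, the sizes at stages $H-T,\dots,H-1$ have average $\Omega(n^m)=\Omega((T/\varepsilon)^{m/2})$. Finally, $T\ge\bar H/4$. ∎

**Size of the Example.** If $\bar H$ is at most a small constant times $1/\varepsilon$, then $T<2n$, and the states with $|z|_\infty=2n$ are unreachable. All components then coincide. The example reduces to one stopping problem with $O(T^{m+1})$ states and $O(n^m)$ actions. For longer horizons the union over scripts is very large, but one component suffices against any given schedule.

**Pruning Inside the Hull Scan.** In [6] the tests are interleaved with a scan of all Q-function breakpoints, including dominated ones. For $m=1$, the proof covers any such scan that uses only budgets and slope differences, and returns a concave chain containing both ends of the hull. In (4), keep only those averaged pieces that are essential among the averaged pieces. The kinks of $g_t$ lie in $[-n,n]$, so the kinks of each waiting Q-function occur at positive prices. The lists scanned within one layer are therefore again tilts of one another, and the rest of the proof is unchanged.

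## 4 PRUNING ANCHORED AT PRICES

By Lemma 1(a), a backup never moves loss from one price to another. Only pruning does that. We therefore rank the prices, and discard the best point at a price only when coarser prices certify that little is lost. Loss then adds up along the ranking, and the number of stages plays no role. In this section $0<\varepsilon<1$.

### 4.1 ONE RESOURCE

Let $N=\lceil(2+\sqrt2)/(2\sqrt\varepsilon)\rceil$. For $j\ge0$, let $\delta_j=2^{-j/2}\varepsilon/(2+\sqrt2)$, so that $\sum_j\delta_j=\varepsilon$. For each price $x$, fix a best point of the backup, and let $b_x$ be its budget. The rule is as follows.

- Keep the best zero-budget point, and the best points at the prices $0,1/N,\dots,1$. The intervals between these prices have depth 0.
- If an interval $[x,y]$ of depth $j$ has $(y-x)(b_x-b_y)>4\delta_j$, keep the best point at its midpoint. Then process its two halves, at depth $j+1$.

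**Theorem 7.** *On a normalized BMDP with one resource, this rule keeps at most $(2+\sqrt2)/\sqrt\varepsilon+3$ points and has error at most $\varepsilon$, at every state and stage.*

*Proof.* The budget $b_x\in[0,1]$ is non-increasing in $x$, and intervals of depth $j$ have length $2^{-j}/N$. So at most $2^{-j}/(4N\delta_j)$ of them are bisected. These bounds sum to $(2+\sqrt2)^2/(4N\varepsilon)$. Adding the $N+2$ initial points gives the size bound.

Let $E_j=\sum_{l<j}\delta_l$, and let $X_j$ be the set of multiples of $2^{-j}/N$ in $[0,1]$. We show by induction on the stage that the loss is at most $E_j$ on each $X_j$, and at most $\varepsilon$ on $[0,1]$. By Lemma 1(a), the backup satisfies these bounds. So does the pruned set, at each price whose best point was requested.

Any other price $\lambda$ is interior to an unbisected interval $[x,y]$, of some depth $j$. Then $x,y\in X_j$ and $\lambda\notin X_j$. Let $f$ and $h$ be the exact and pruned profit functions. The function $h$ has supporting lines of slopes $-b_x$ at $x$ and $-b_y$ at $y$. So its chord on $[x,y]$ exceeds it by at most $(y-x)(b_x-b_y)/4\le\delta_j$. The convex function $f$ exceeds that chord by at most $E_j$. Thus $f(\lambda)-h(\lambda)\le E_{j+1}$, as required.

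The zero-budget value stays exact, so Lemma 1(b) completes the proof. ∎

The rule can be applied directly to the hull computed in [6], with one binary search per price. It does not depend on $H$ or $\gamma$.

### 4.2 SEVERAL RESOURCES

In higher dimensions a profit function can bend along a whole hyperplane, and bisection spends too many prices near it. We replace the dyadic grids by sets that are well spread with respect to all convex shapes.

We use two classical facts about a convex body $D\subset\mathbb R^m$ [19].

- By John's theorem, $D$ lies between an ellipsoid and its $m$-fold dilation. It follows that $\operatorname{vol}D\cdot\operatorname{vol}D^\circ=\Omega(1)$ when $D=-D$, where $D^\circ$ is the polar body.
- If $\bar q$ is the centroid of $D$, then $D-D\subseteq(m+1)(D-\bar q)$.

**Lemma 8.** *There are a constant $c_0=c_0(m)$ and sets $Y_j\subset[0,1)^m$, for $j\ge1$, with $1\le|Y_j|\le2^j$ and the following properties. Every convex $D\subseteq[0,1)^m$ contains at most $c_0(2^j\operatorname{vol}D+j)$ points of $Y_j$. It contains at least one if $\operatorname{vol}D>c_0j2^{-j}$.*

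*Proof.* We use the relative approximation theorem [12, 14]. Fix a probability measure $\nu$, a family of sets of bounded VC dimension, and $p\le1/2$. Draw an independent sample whose size is at least a large constant times $p^{-1}\log(1/p)$. With probability at least $1/2$, it estimates the measure of every set $D'$ of the family to within $\frac12\max\{p,\nu(D')\}$.

Apply this to ellipsoids and $2^j$ uniform points of the cube, with $p$ a large constant times $j2^{-j}$. If $p>1/2$, the claims are trivial for large $c_0$. John's theorem extends both bounds from ellipsoids to convex sets. ∎

**The Price Hierarchy.** Let $N=\lceil\varepsilon^{-1/2}\rceil$, $\eta=1/N$, and $J=\lceil c_1\log N\rceil$ for a large constant $c_1=c_1(m)$. Define

$$\delta_j=\frac{\eta^2}{j(j+1)},\qquad\Lambda_j=\big[-(J+1-j)\eta,\ 1+(J+1-j)\eta\big]^m,\qquad X_j=\Lambda_j\cap\eta(Y_j+\mathbb Z^m).$$

Then $\sum_{j\ge1}\delta_j\le\varepsilon$ and $\Lambda_{J+1}=[0,1]^m$. Some of these prices have negative coordinates, which Lemma 1(a) permits.

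**Definition 3.** A price $x$ is *$j$-covered* for a profit function $h$ if it is a convex combination $\sum_l\theta_ly_l$ of prices $y_l\in X_j$ with $\sum_l\theta_lh(y_l)\le h(x)+\delta_j$.

The rule is as follows.

- Keep a best point of the backup at each price in $X_1$.
- For $j=1,\dots,J-1$, let $h_j$ be the profit function of the points kept so far. Keep a best point of the backup at each price in $X_{j+1}$ that is not $j$-covered for $h_j$.

We run this separately for each nonempty $I$, in dimension $|I|$, on the points supported on $I$. We retain the union of the results, together with the best zero-budget point.

**Lemma 9.** *Let $h$ be the profit function of any finite set with budgets in $[0,1]^m$.*

*(a) Every price in $[0,1]^m$ is $J$-covered for $h$.*

*(b) For $j<J$, only $O(j^{2m+2}2^{-j}N^m)$ prices in $X_{j+1}$ are not $j$-covered for $h$.*

*Proof.* Fix $j\le J$. Write $\delta=\delta_j$ and $G(x)=h(x)+|x|^2$. For $x\in\Lambda_{j+1}$, let

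$$M_x=\{z:\ G(x+z)+G(x-z)-2G(x)\le\delta\}.$$

This is a symmetric convex body. The second difference lies between $2|z|^2$ and $2|z|^2+2\sqrt m\,|z|$. So $M_x$ contains a ball of radius $\Omega(\delta)$ and lies in the ball of radius $\eta/2$. In particular, $x+M_x\subseteq\Lambda_j$.

*Step 1: an uncovered price has a small body.* Let $s$ be a subgradient of $h$ at $x$. For $z\in M_x$,

$$h(x+z)\ \le\ 2h(x)-h(x-z)+\delta\ \le\ h(x)+s\cdot z+\delta.$$

So $x$ is $j$-covered if it lies in the convex hull of $X_j\cap(x+M_x)$. If $x$ is not $j$-covered, some half-space bounded by a hyperplane through $x$ therefore cuts off half of $x+M_x$ containing no point of $X_j$. This half meets at most $2^m$ cells of the grid of side $\eta$. Lemma 8 then gives

$$\operatorname{vol}M_x=O(j2^{-j}\eta^m).\tag{9}$$

For $j=J$ and large $c_1$, this contradicts $\operatorname{vol}M_x=\Omega(\delta^m)$. That proves (a).

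*Step 2: a small body has many approximate subgradients.* Let

$$D_x=\{q:\ G(y)\ge G(x)+q\cdot(y-x)-\delta\ \text{ for all }y\in\mathbb R^m\}.$$

Taking $|y-x|=1$ shows that all the $D_x$ lie in one ball of radius $O(1)$. The support function of $D_x$ is [16, §23]

$$\max_{q\in D_x}q\cdot z=\inf_{r>0}\frac{G(x+rz)-G(x)+\delta}{r}.$$

Let $z$ be on the boundary of $M_x$. Choose $\alpha$ so that $\psi(r)=G(x+rz)-G(x)-\alpha r$ has $\psi(1)=\psi(-1)=\delta/2$. Convexity gives $\psi(r)\ge r\delta/2$ for $r\ge1$, and $\psi(r)\ge-r\delta/2$ for $0<r\le1$. In both cases $\psi(r)+\delta\ge r\delta/2$. So the support function is at least $\alpha+\delta/2$ at $z$. In the same way it is at least $-\alpha+\delta/2$ at $-z$.

It follows that $D_x-D_x\supseteq\delta M_x^\circ$. Let $\bar q_x$ be the centroid of $D_x$, and let $\rho=\delta/(2m+2)$. Then $\bar q_x+2\rho M_x^\circ\subseteq D_x$. Put $Q_x=\bar q_x+\rho M_x^\circ$. For uncovered $x$, (9) gives

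$$\operatorname{vol}Q_x=\Omega\Big(\frac{\delta^m}{j2^{-j}\eta^m}\Big)=\Omega\big(2^jj^{-2m-1}\eta^m\big).\tag{10}$$

*Step 3: the sets $Q_x$ overlap little.* Suppose $q\in Q_x\cap Q_y$. For each $w\in\rho M_x^\circ$ we have $q+w\in D_x$ and $q\in D_y$. Therefore

$$G(y)\ge G(x)+(q+w)\cdot(y-x)-\delta,\qquad G(x)\ge G(y)+q\cdot(x-y)-\delta.$$

Adding these gives $w\cdot(y-x)\le2\delta$ for all such $w$. Hence $y\in x+4(m+1)M_x$.

If $x$ is uncovered, this convex set meets $O(1)$ grid cells and has volume $O(j2^{-j}\eta^m)$. By Lemma 8 it contains $O(j)$ points of $X_{j+1}$. So the sets $Q_x$, over uncovered $x\in X_{j+1}$, cover no point more than $O(j)$ times. Their total volume is therefore $O(j)$. Dividing by (10) proves (b). ∎

**Theorem 10.** *On a normalized BMDP with $m$ resources, this rule keeps $O(\varepsilon^{-m/2})$ points and has error at most $\varepsilon$, at every state and stage.*

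*Proof.* We treat $I=\{1,\dots,m\}$. The other nonempty sets are handled in the same way, and the zero-budget value stays exact. Points kept for one $I$ can only reduce the loss for another.

We have $|X_1|=O(N^m)$ and $\sum_jj^{2m+2}2^{-j}=O(1)$. So Lemma 9(b) gives the size bound.

Let $E_j=\sum_{1\le l<j}\delta_l$. We show by induction on the stage that the loss is at most $E_j$ on $X_j$, for every $j\le J$. By Lemma 1(a), the backup has this property. Let $f$ be the exact profit function, and let $h_J$ be the profit function at the end of the run. We prove $f-h_j\le E_j$ on $X_j$ by a second induction, on $j$.

For $j=1$, the function $h_1$ agrees on $X_1$ with the profit function of the backup. Next let $x\in X_{j+1}$. If $x$ is not $j$-covered, then $h_{j+1}$ agrees with the backup at $x$, so the bound holds. If $x$ is $j$-covered, convexity of $f$ gives

$$f(x)\ \le\ \sum_l\theta_lf(y_l)\ \le\ \sum_l\theta_lh_j(y_l)+E_j\ \le\ h_j(x)+E_{j+1}.$$

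Since $h_{j+1}\ge h_j$, this completes both inductions.

By Lemma 9(a), the same display with $j=J$ holds for every $x\in[0,1]^m$. The loss there is thus at most $E_{J+1}\le\varepsilon$. Lemma 1(b) completes the proof. ∎

**Computation.** The backup never has to be listed. A best point at a given price is found by choosing the best retained point of each successor, and then the best action. Each covering test is a linear program. For fixed $m$, and given the sets $Y_j$, a pruned backup therefore takes time polynomial in $1/\varepsilon$ and the size of its input.

**Optimality.** The size bound is already needed at horizon 1, by the standard paraboloid example.

**Proposition 11.** *There is a normalized BMDP of horizon 1 on which any rule with error at most $\varepsilon$ keeps at least $(2\sqrt\varepsilon)^{-m}$ points.*

*Proof.* Take one state, with terminal utility 0. Give it an action of cost $b$ and reward $\mathbf 1\cdot b-|b|^2/2$ for each $b\in2\sqrt\varepsilon\,\mathbb Z^m\cap[0,1]^m$. When $\lambda_k\ge1$, a best point has $b_k=0$, so (N2) holds as in Lemma 4. At the price $\mathbf 1-b$, action $b'$ has profit $(|b|^2-|b-b'|^2)/2$. Discarding the point for $b$ therefore loses at least $2\varepsilon$. ∎

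**Undiscounted Budgets.** The experiments in [6] discount rewards but not spend. Theorem 3 holds in that setting too. In the encoding, multiply only the value by $\gamma^t$, and use the price $\gamma^t\lambda(x)$. Then (5) and the rest of the proof are unchanged.

For Theorems 7 and 10, multiply the values at stage $t$ by $\gamma^{H-t}$ before applying the rule. This gives a normalized, undiscounted recursion with stage-dependent rewards, to which the proofs apply. The size bounds then hold at all stages, and the error at the final stage is at most $\varepsilon$.

## 5 CONCLUDING REMARKS

For normalized BMDPs with a fixed number of resources, the best schedule of tilt-invariant rules needs $\Theta((\bar H/\varepsilon)^{m/2})$ points in the worst case. A rule anchored to common prices needs only $\Theta(\varepsilon^{-m/2})$. Changing the rule therefore saves a factor of order $\bar H^{m/2}$ that no stage-by-stage choice of slope and length thresholds can save. The guarantee carries over to budget allocation: with $M$ users, allocating optimally from the pruned VFs loses at most $M\varepsilon$ relative to allocating from the exact ones.

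Our lower bound does not cover thresholds chosen separately for each state. We have not optimized its constants, or the dependence of any bound on $m$. We have also run no experiments, and it would be useful to test the rule of Sec. 4.1 on the advertising models of [6].
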